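\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\LF}{L^2_{\mathbb{F}}}
\newcommand{\LG}{L^{2,1}_{\mathbb{F}}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\diag}{\operatorname{diag}}

\title{\bf Closed-Loop Solvability of Linear Quadratic Leader-Follower Stochastic Differential Games:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

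\noindent{\bf Abstract:}\quad For a linear quadratic leader-follower stochastic differential game with deterministic coefficients, Li and Shi represent a closed-loop optimal strategy of the leader through a Riccati equation. We give a short proof. As in their argument, the follower's effective control weight and the matrices inverted in the Riccati equation are assumed invertible, and the strategy is optimal from every initial value of the augmented state. Whenever the Riccati equation has a solution with the natural integrability, the representation holds. Their further assertion, that such a solution must exist, is false, as a scalar example shows. It holds exactly when the second moment of the closed-loop fundamental matrix stays nonsingular, and the solution is then a quotient of two second moments. The proof uses neither the inverse of a stochastic flow nor a nonlinear backward equation.

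\vspace{2mm}
\noindent{\bf Keywords:}\quad Leader-follower stochastic differential game, linear quadratic control, closed-loop solvability, Riccati equation

\section{Introduction}

We begin with notation. Fix $T>0$ and a one-dimensional Brownian motion $W$ with augmented natural filtration $\mathbb{F}$. We write $L^p$ for the deterministic $p$-integrable functions on $[0,T]$. The spaces $\LF$ and $\LG$ consist of the progressively measurable processes with $\E\int_0^T|f|^2ds<\infty$ and $\E(\int_0^T|f|ds)^2<\infty$, respectively. Dimensions are determined by the context. For a matrix $\Lambda$, the range is $\Ran\Lambda$ and the pseudo-inverse is $\Lambda^\dagger$. Semicolons stack blocks vertically.

Two players steer the $\R^n$-valued stochastic differential equation (SDE)
\begin{equation}\label{state}
dx=(Ax+B_1u_1+B_2u_2+b)\,ds+(Cx+D_1u_1+D_2u_2+\sigma)\,dW,\qquad x(0)=x_0.
\end{equation}
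Player $i$ chooses an $\R^{m_i}$-valued control $u_i\in\LF$. With $\chi=(x;u_1;u_2)$, that player's cost is
\begin{equation}\label{cost}
\begin{aligned}
J_i(x_0;u_1,u_2)=\E\bigg\{&\int_0^T\bigg\langle
\begin{pmatrix}Q^i&S_1^{i\top}&S_2^{i\top}\\ S^i_1&R^i_{11}&R^i_{12}\\ S^i_2&R^i_{21}&R^i_{22}\end{pmatrix}\chi
+2\begin{pmatrix}q^i\\ \rho^i_1\\ \rho^i_2\end{pmatrix},\chi\bigg\rangle ds\\
&+\langle G^ix(T)+2g^i,x(T)\rangle\bigg\}.
\end{aligned}
\end{equation}
Player 2, the leader, announces $u_2$, and Player 1, the follower, responds optimally. The leader minimizes $J_2$ with this response taken into account.

Such hierarchical games originate with von Stackelberg \cite{St}. The linear quadratic (LQ) stochastic case was treated by Bagchi and Ba\c{s}ar \cite{BB}. Yong \cite{Y02} allowed controlled diffusions and obtained a feedback form of the open-loop equilibrium from a Riccati equation of doubled dimension. Closed-loop solvability, in which one strategy must be optimal for all initial states, was introduced by Sun and Yong \cite{SY14} and developed by Sun, Li and Yong \cite{SLY}. Li and Shi \cite{LS} brought it to the game \eqref{state}--\eqref{cost}. They later treated a mean-field version \cite{LS23}, through an auxiliary control problem whose optimal control is zero. For a time-consistent notion of equilibrium, see L\"u, Ma and Wang \cite{LMW}.

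Our subject is the main result of \cite{LS}, its Theorem 4.2. It expresses a closed-loop optimal strategy of the leader through the solution $P\in C([0,T];\R^{2n\times2n})$ of a Riccati equation and the solution of a linear backward SDE (BSDE). The proof there takes a fundamental solution $(\X,\Y,\Z)$ of the optimality system and asserts, by reference to the method of \cite{Y06}, that $\X$ is invertible. It then derives an SDE for $\X^{-1}$ and a nonlinear BSDE for $\Y\X^{-1}$, and infers that $\Y\X^{-1}$ is deterministic.

The theorem makes two claims, and they have to be separated.
\begin{itemize}
\item \emph{Given $P$, the strategy has the stated form.} We prove this in Theorem \ref{main}(ii).
\item \emph{Closed-loop solvability forces $P$ to exist.} This is false under the hypotheses of \cite{LS}, so we cannot prove it as stated. In Example \ref{ex1}, $\X$ becomes singular and $P$ blows up. Theorem \ref{main}(i) proves existence when $\E[\X\X^\top]$ is nonsingular on $[0,T]$. This condition follows from the invertibility of $\X$ used in \cite{LS}, and Theorem \ref{main}(ii) shows that it is necessary.
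\end{itemize}
We also make three conventions explicit. The inverses in the Riccati equation are required to exist; the follower's is assumed to exist, as in \cite{LS}. The augmented state may start anywhere in $\R^{2n}$, as in the proof in \cite{LS}. A solution of the Riccati equation must produce square integrable gains and an integrable closed-loop drift coefficient. Examples \ref{ex2} and \ref{ex3} explain the last two conventions.

The idea is to compare the fundamental solution with a copy that has an independent past before time $t$ and the same noise afterwards. The Wronskian of the two vanishes at time $t$, and averaging over the copy gives
\[
\Y=P\X,\qquad P=\E[\Y\X^\top]\,\E[\X\X^\top]^{-1}.
\]
This $P$ is deterministic and absolutely continuous by construction, and one differentiation yields the Riccati equation.

The ingredients have earlier sources. The Wronskian and the quotient $\Y\X^{-1}$ are classical for ordinary differential equations \cite{Re}. The inverse-free form of the Riccati equation appears in Peng \cite{Pe}, and subtracting $PX$ is the usual decoupling step \cite{MPY,Y02}. Resampling part of a Brownian path is a known device for BSDEs \cite{GY}, and second-moment matrices are used for closed-loop solvability in \cite{LSY}. We have not seen the above construction of $P$ elsewhere.

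Section 2 fixes the assumptions. Section 3 reproves the result for the follower, on which the leader's problem is built. Section 4 contains the main theorem, Section 5 the examples, and Section 6 some closing comments.

\section{Preliminaries}

The standing assumptions are those of \cite{LS}. For $i,j,k=1,2$:

\medskip
\noindent{\bf (H1)} $A\in L^1$; $B_i,C\in L^2$; $D_i\in L^\infty$; $b\in\LG$; $\sigma\in\LF$.

\smallskip
\noindent{\bf (H2)} $Q^i\in L^1$; $S^i_j\in L^2$; $R^i_{jk}\in L^\infty$; $q^i\in\LG$; $\rho^i_j\in\LF$; $g^i$ is $\mathcal F_T$-measurable and square integrable. The block matrices in \eqref{cost} and the constant matrices $G^i$ are symmetric.
\medskip

Solutions of stochastic equations are always understood to be It\^o processes with drift in $\LG$ and diffusion coefficient in $\LF$. Such a process has a square integrable supremum. Hence, by the Burkholder--Davis--Gundy inequality, the stochastic integrals in It\^o's formula for a product of two of them are martingales. Beyond It\^o calculus we use only the following standard fact; see \cite[Section 2]{SY14}.

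\begin{proposition}\label{lin}
Let $\mathsf A\in L^1$, $\mathsf C\in L^2$, $\varphi\in\LG$ and $\psi\in\LF$. The SDE $d\xi=(\mathsf A\xi+\varphi)ds+(\mathsf C\xi+\psi)dW$ has a unique solution for each initial vector. The BSDE $d\eta=-(\mathsf A^\top\eta+\mathsf C^\top\zeta+\varphi)ds+\zeta dW$ has a unique solution for each square integrable $\mathcal F_T$-measurable terminal value.
\end{proposition}

\begin{definition}
Fix $u_2$. A \emph{closed-loop strategy} of the follower is a pair $(\Theta_1,v_1)\in L^2\times\LF$. Its \emph{outcome} is the control $u_1=\Theta_1x+v_1$, where $x$ solves \eqref{state} under this feedback. The strategy is \emph{optimal} if its outcome minimizes $J_1(x_0;\cdot,u_2)$ for every $x_0\in\R^n$.
\end{definition}

Every control $u_1$ is the outcome of $(0,u_1)$, so it makes no difference whether one minimizes over controls or over strategies.

\section{LQ problem of the follower}

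Fix $u_2$ and absorb it into the data:
\[
b^0=b+B_2u_2,\quad \sigma^0=\sigma+D_2u_2,\quad q^0=q^1+S_2^{1\top}u_2,\quad \rho^0=\rho^1_1+R^1_{12}u_2.
\]
For an absolutely continuous symmetric $P^1$ and a pair of processes $(\eta^1,\zeta^1)$, put
\begin{gather*}
\mathcal L=\dot P^1+P^1A+A^\top P^1+C^\top P^1C+Q^1,\\
\hat R=R^1_{11}+D_1^\top P^1D_1,\qquad \hat S=B_1^\top P^1+D_1^\top P^1C+S^1_1,\\
r=B_1^\top\eta^1+D_1^\top(\zeta^1+P^1\sigma^0)+\rho^0,\qquad
e=A^\top\eta^1+C^\top(\zeta^1+P^1\sigma^0)+P^1b^0+q^0,\\
c(x_0)=\langle P^1(0)x_0+2\eta^1(0),x_0\rangle+\E\int_0^T\!\big[\langle P^1\sigma^0+2\zeta^1,\sigma^0\rangle+2\langle\eta^1,b^0\rangle+\langle R^1_{22}u_2+2\rho^1_2,u_2\rangle\big]ds.
\end{gather*}
The next result is \cite[Theorem 3.1]{LS} and goes back to \cite{SY14,SLY}. Starting from a Lyapunov equation, as we do, is a known approach; see \cite{SY19,Lu,LS23}.

\begin{theorem}\label{fol}
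Under (H1)--(H2), the follower has an optimal closed-loop strategy if and only if there are $P^1$ and $(\eta^1,\zeta^1)$ such that
\begin{gather}
\mathcal L=\hat S^\top\hat R^\dagger\hat S,\quad P^1(T)=G^1,\quad \hat R\ge0,\quad \Ran\hat S\subseteq\Ran\hat R,\quad \hat R^\dagger\hat S\in L^2,\label{fR}\\
d\eta^1=-(e-\hat S^\top\hat R^\dagger r)ds+\zeta^1dW,\quad \eta^1(T)=g^1,\quad r\in\Ran\hat R,\quad \hat R^\dagger r\in\LF.\label{fB}
\end{gather}
The optimal strategies are then exactly
\begin{equation}\label{fS}
\Theta_1=-\hat R^\dagger\hat S+(I-\hat R^\dagger\hat R)\theta,\qquad v_1=-\hat R^\dagger r+(I-\hat R^\dagger\hat R)\nu,\qquad \theta\in L^2,\ \nu\in\LF,
\end{equation}
and the optimal cost is $c(x_0)-\E\int_0^T\langle\hat R^\dagger r,r\rangle ds$.
\end{theorem}

\begin{proof}
Given any strategy $(\Theta_1,v_1)$, solve the linear equations
\begin{equation}\label{lyap}
\begin{aligned}
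&\mathcal L+\Theta_1^\top\hat S+\hat S^\top\Theta_1+\Theta_1^\top\hat R\Theta_1=0,&&P^1(T)=G^1,\\
&d\eta^1=-\big[e+\Theta_1^\top r+(\hat S+\hat R\Theta_1)^\top v_1\big]ds+\zeta^1dW,&&\eta^1(T)=g^1.
\end{aligned}
\end{equation}
Every control can be written as $u_1=\Theta_1x+v_1+w$, with $w$ ranging over $\LF$. It\^o's formula for $\langle P^1x+2\eta^1,x\rangle$ gives
\begin{equation}\label{square}
J_1=c(x_0)+\E\int_0^T\big[\langle\hat Rv_1+2r,v_1\rangle+2\langle(\hat S+\hat R\Theta_1)x+r+\hat Rv_1,w\rangle+\langle\hat Rw,w\rangle\big]ds.
\end{equation}
If the strategy is optimal, the first variation at $w=0$ vanishes. Thus $(\hat S+\hat R\Theta_1)x+r+\hat Rv_1=0$ along the closed-loop state, for every $x_0$. Subtract the case $x_0=0$ and take expectations. This gives $(\hat S+\hat R\Theta_1)\Phi=0$, where $\Phi$ is the invertible fundamental matrix of $A+B_1\Theta_1$. In view of \eqref{square}, the strategy is therefore optimal if and only if
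\begin{equation}\label{crit}
\hat S+\hat R\Theta_1=0,\qquad r+\hat Rv_1=0,\qquad \hat R\ge0.
\end{equation}
The two equalities in \eqref{crit} amount to \eqref{fS} together with the range and integrability conditions. When they hold, the equations \eqref{lyap} coincide with those in \eqref{fR}--\eqref{fB}. This proves both implications, and \eqref{square} gives the optimal cost.

Finally, fix a solution of \eqref{fR}--\eqref{fB} and a strategy \eqref{fS}. By \eqref{square}, the outcome of any other optimal strategy has $\hat Rw=0$ for all $x_0$. The same subtraction shows that this strategy also satisfies \eqref{crit}, so it has the form \eqref{fS}.
\end{proof}

Applied with $u_2=0$ and zero inhomogeneous terms, the formula for the optimal cost and the last paragraph show that \eqref{fR} has at most one solution: any two solve the same first equation in \eqref{lyap}. In particular, $P^1$ does not depend on $u_2$.

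\section{LQ problem of the leader}

As in \cite[Section 4]{LS}, we now assume the following.

\medskip
\noindent{\bf (H3)} The follower has an optimal closed-loop strategy for every $u_2$, and $\hat R$ is invertible a.e.
\medskip

The follower's response is then $u_1=-\hat R^{-1}(\hat Sx+r)$, which is affine in $\xi=(x;\eta^1;\zeta^1;u_2)$. Substituting it in \eqref{state}, and collecting terms in \eqref{fB}, gives the leader's state equation
\begin{equation}\label{lstate}
\left\{\begin{aligned}
dx&=(\hat Ax+\hat F_1\eta^1+\hat B_1\zeta^1+\hat B_2u_2+\hat b)ds+(\hat Cx+\hat B_1^\top\eta^1+\hat D_1\zeta^1+\hat D_2u_2+\hat\sigma)dW,\\
d\eta^1&=-(\hat A^\top\eta^1+\hat C^\top\zeta^1+\hat F_2^\top u_2+\hat\beta)ds+\zeta^1dW,\qquad x(0)=x_0,\quad\eta^1(T)=g^1.
\end{aligned}\right.
\end{equation}
Here $\hat A=A-B_1\hat R^{-1}\hat S$, $\hat C=C-D_1\hat R^{-1}\hat S$ and $\hat B_1=-B_1\hat R^{-1}D_1^\top$. The matrices $\hat F_1=-B_1\hat R^{-1}B_1^\top$ and $\hat D_1=-D_1\hat R^{-1}D_1^\top$ are symmetric. The same substitution turns $J_2$ into a functional $\hat J_2(x_0;u_2)$ with unchanged terminal cost. Up to a term free of $\xi$, its running cost is $\langle\hat{\mathbf Q}\xi+2\hat{\mathbf q},\xi\rangle$, with
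\[
\hat{\mathbf Q}=\hat{\mathbf Q}^\top=\begin{pmatrix}\hat Q_{11}&\hat Q_{12}^\top&\hat Q_{13}^\top&\hat K_1^\top\\ \hat Q_{12}&\hat Q_{22}&\hat Q_{23}^\top&\hat K_2^\top\\ \hat Q_{13}&\hat Q_{23}&\hat Q_{33}&\hat K_3^\top\\ \hat K_1&\hat K_2&\hat K_3&\hat R_2\end{pmatrix},\qquad
\hat{\mathbf q}=\begin{pmatrix}\hat q_1\\ \hat q_2\\ \hat q_3\\ \hat\rho\end{pmatrix}.
\]
All matrix coefficients are deterministic. Their explicit values will not be needed.

Introduce adjoint variables $p,y,z$ and set
\[
X=(x;p),\qquad Y=(y;\eta^1),\qquad Z=(z;\zeta^1),\qquad V=(X;Y;Z;u_2).
\]
We collect the coefficients in a \emph{symmetric} matrix $H$, with block rows $H_1,\dots,H_4$, and a vector $h$:
\[
H=\begin{pmatrix}\mathcal Q_2&\mathcal A^\top&\mathcal C^\top&\mathcal F_2^\top\\ \mathcal A&\mathcal F_1&\mathcal B_1&\mathcal B_2\\ \mathcal C&\mathcal B_1^\top&\mathcal D_1&\mathcal D_2\\ \mathcal F_2&\mathcal B_2^\top&\mathcal D_2^\top&\hat R_2\end{pmatrix},\qquad
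h=\begin{pmatrix}\boldsymbol\beta\\ \boldsymbol b\\ \boldsymbol\sigma\\ \hat\rho\end{pmatrix},
\]
where
\begin{gather*}
\mathcal A=\begin{pmatrix}\hat A&0\\ \hat Q_{12}&\hat A\end{pmatrix},\quad
\mathcal C=\begin{pmatrix}\hat C&0\\ \hat Q_{13}&\hat C\end{pmatrix},\quad
\mathcal F_1=\begin{pmatrix}0&\hat F_1\\ \hat F_1&\hat Q_{22}\end{pmatrix},\\
\mathcal B_1=\begin{pmatrix}0&\hat B_1\\ \hat B_1&\hat Q_{23}^\top\end{pmatrix},\quad
\mathcal D_1=\begin{pmatrix}0&\hat D_1\\ \hat D_1&\hat Q_{33}\end{pmatrix},\quad
\mathcal Q_2=\diag(\hat Q_{11},0),\quad \mathcal F_2=(\hat K_1\ \ \hat F_2),\\
\mathcal B_2=(\hat B_2;\hat K_2^\top),\quad \mathcal D_2=(\hat D_2;\hat K_3^\top),\quad
\boldsymbol\beta=(\hat q_1;\hat\beta),\quad\boldsymbol b=(\hat b;\hat q_2),\quad\boldsymbol\sigma=(\hat\sigma;\hat q_3).
\end{gather*}
With $\mathcal G_2=\diag(G^2,0)$ and $\boldsymbol g=(g^2;g^1)$, equation \eqref{lstate} and its adjoint equation together read
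\begin{equation}\label{ham}
\left\{\begin{aligned}
dX&=(H_2V+\boldsymbol b)ds+(H_3V+\boldsymbol\sigma)dW,&X(0)&=X_0=(x_0;p_0),\\
dY&=-(H_1V+\boldsymbol\beta)ds+Z\,dW,&Y(T)&=\mathcal G_2X(T)+\boldsymbol g.
\end{aligned}\right.
\end{equation}
Following \cite[Remark 4.1]{LS}, the leader feeds back the augmented state $X$.

\begin{definition}\label{def}
A pair $(\bar{\boldsymbol\Theta}_2,\bar v_2)\in L^2\times\LF$ is \emph{optimal at} $X_0$ if \eqref{ham} has a solution with $u_2=\bar{\boldsymbol\Theta}_2X+\bar v_2$ whose control $u_2$ minimizes $\hat J_2(x_0;u_2)+2\langle p_0,\eta^1(0)\rangle$. It is \emph{closed-loop optimal} if it is optimal at every $X_0\in\R^{2n}$.
\end{definition}

The game itself corresponds to $p_0=0$. To compute the first variation, let $\delta\xi$ be the increment of $\xi$ when $w\in\LF$ is added to $u_2$. By \eqref{lstate} and \eqref{ham}, the process $\langle y,\delta x\rangle-\langle p,\delta\eta^1\rangle$ has drift $\langle H_4V+\hat\rho,w\rangle-\langle\hat{\mathbf Q}\xi+\hat{\mathbf q},\delta\xi\rangle$. So the derivative of the functional in Definition \ref{def} in the direction $w$ is $2\E\int_0^T\langle H_4V+\hat\rho,w\rangle ds$, and optimality implies
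\begin{equation}\label{stat}
H_4V+\hat\rho=0.
\end{equation}
The only consequence of closed-loop optimality that we use is that \eqref{ham}--\eqref{stat} can be solved, under the given feedback, for every $X_0\in\R^{2n}$. The proof in \cite{LS} starts from the same statement.

Choose such solutions for $X_0=0$ and for the $2n$ unit vectors, and subtract the first from the others. The differences are the columns of a \emph{fundamental solution} $\V=(\X;\Y;\Z;\bar{\boldsymbol\Theta}_2\X)$, which satisfies
\begin{equation}\label{fund}
\begin{gathered}
d\X=H_2\V\,ds+H_3\V\,dW,\qquad d\Y=-H_1\V\,ds+\Z\,dW,\qquad H_4\V=0,\\
\X(0)=I,\qquad\Y(T)=\mathcal G_2\X(T).
\end{gathered}
\end{equation}
We write
\[
M=\E[\X\X^\top],\qquad N=\E[\Y\X^\top].
\]

Next we state the Riccati equation. For a deterministic $\Gamma=(I;P;\Pi;\Theta)$, put $\mathcal A_\Gamma=H_2\Gamma$ and $\mathcal C_\Gamma=H_3\Gamma$. We say that $\Gamma$ \emph{solves the Riccati system} if $P$ is symmetric and absolutely continuous on $[0,T]$, $\mathcal A_\Gamma\in L^1$, $\mathcal C_\Gamma,\Theta\in L^2$, and
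\begin{equation}\label{sys}
\dot P+(H_1+PH_2)\Gamma=0,\qquad \Pi=PH_3\Gamma,\qquad H_4\Gamma=0,\qquad P(T)=\mathcal G_2.
\end{equation}
Suppose that $L=(I-P\mathcal D_1)^{-1}$ exists and that $\Sigma=\hat R_2+\mathcal D_2^\top LP\mathcal D_2$ is invertible. Then the two algebraic equations in \eqref{sys} are equivalent to
\begin{equation}\label{gain}
\Theta=-\Sigma^{-1}\big[\mathcal B_2^\top P+\mathcal F_2+\mathcal D_2^\top LP(\mathcal C+\mathcal B_1^\top P)\big],\qquad
\Pi=LP(\mathcal C+\mathcal B_1^\top P+\mathcal D_2\Theta),
\end{equation}
and the differential equation becomes
\begin{equation}\label{ric}
\dot P+\mathcal A^\top P+P\mathcal A+P\mathcal F_1P+\mathcal Q_2+(\mathcal C^\top+P\mathcal B_1)\Pi+(\mathcal F_2^\top+P\mathcal B_2)\Theta=0,\qquad P(T)=\mathcal G_2.
\end{equation}
With \eqref{gain} inserted, this is the Riccati equation of \cite[Theorem 4.2]{LS}. A \emph{solution of the Riccati equation} will mean the block $P$ of a solution of the Riccati system for which $L$ and $\Sigma^{-1}$ exist a.e. To such a $P$ we attach the BSDE
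\begin{equation}\label{bsde}
d\eta=-\big(\mathcal A_\Gamma^\top\eta+\mathcal C_\Gamma^\top\zeta+\Gamma^\top h\big)ds+\zeta\,dW,\qquad\eta(T)=\boldsymbol g,
\end{equation}
and the processes
\begin{equation}\label{v}
\begin{aligned}
v&=-\Sigma^{-1}\big[(\mathcal B_2^\top+\mathcal D_2^\top LP\mathcal B_1^\top)\eta+\mathcal D_2^\top L(\zeta+P\boldsymbol\sigma)+\hat\rho\big],\\
\kappa&=L\big[\zeta+P(\mathcal B_1^\top\eta+\mathcal D_2v+\boldsymbol\sigma)\big],\qquad V^0=(0;\eta;\kappa;v).
\end{aligned}
\end{equation}

\begin{theorem}\label{main}
Let (H1)--(H3) hold.

{\rm(i) (Existence.)} Let $(\bar{\boldsymbol\Theta}_2,\bar v_2)$ be closed-loop optimal, and let $M(s)$ be invertible for all $s\in[0,T]$. Then $\Gamma=\E[\V\X^\top]M^{-1}$ solves the Riccati system, with $P=NM^{-1}$ and $\Theta=\bar{\boldsymbol\Theta}_2$. In particular, $P$ solves the Riccati equation if $L$ and $\Sigma^{-1}$ exist a.e.

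{\rm(ii) (Representation.)} Let $P$ solve the Riccati equation. If $(\bar{\boldsymbol\Theta}_2,\bar v_2)$ is optimal at some $X_0$, then \eqref{bsde} has a unique solution, and the resulting optimal control is $\Theta X+v$, where
\begin{equation}\label{sde}
dX=(\mathcal A_\Gamma X+H_2V^0+\boldsymbol b)ds+(\mathcal C_\Gamma X+H_3V^0+\boldsymbol\sigma)dW,\qquad X(0)=X_0.
\end{equation}
If $(\bar{\boldsymbol\Theta}_2,\bar v_2)$ is closed-loop optimal, then
\[
\bar{\boldsymbol\Theta}_2=\Theta,\qquad\bar v_2=v,
\]
with $\Theta$ and $v$ given by \eqref{gain} and \eqref{v}. Moreover, $M$ is then invertible on $[0,T]$ and $P=NM^{-1}$.
\end{theorem}

\begin{proof}
(i) Fix $t\in[0,T]$. On a product space, take a Brownian motion $W'$ independent of $W$ and set
\[
\tilde W(s)=W'(s\wedge t)+W(s)-W(s\wedge t).
\]
Both $W$ and $\tilde W$ are Brownian motions in the joint filtration. The process $\V$ is a nonanticipating functional of $W$; let $\tilde\V$ be the same functional of $\tilde W$. Since $H$ and $\mathcal G_2$ are deterministic, $\tilde\V$ solves \eqref{fund} driven by $\tilde W$.

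On $[t,T]$ we have $d\tilde W=dW$. Using $H_4\V=H_4\tilde\V=0$, It\^o's formula shows that on this interval $\tilde\X^\top\Y-\tilde\Y^\top\X$ has drift
\[
(H\tilde\V)^\top\V-\tilde\V^\top H\V=0.
\]
It is thus a martingale on $[t,T]$. It vanishes at $T$ because $\mathcal G_2$ is symmetric, so
\[
\tilde\X(t)^\top\Y(t)=\tilde\Y(t)^\top\X(t).
\]
The pair $(\tilde\X(t),\tilde\Y(t))$ depends only on $W'$ and has the law of $(\X(t),\Y(t))$. Multiplying on the left by $\tilde\X(t)$ and integrating out $W'$ gives $M(t)\Y(t)=N(t)^\top\X(t)$. As $t$ is arbitrary and the processes are continuous,
\[
\Y=P\X,\qquad P:=M^{-1}N^\top.
\]
Then $N=PM$, so $P=NM^{-1}=P^\top$. By It\^o's formula $M$ and $N$ are absolutely continuous, and hence so is $P$.

Now differentiate $\Y=P\X$ and compare with \eqref{fund}:
\[
\dot P\X+(H_1+PH_2)\V=0,\qquad\Z=PH_3\V,\qquad H_4\V=0,\qquad P(T)\X(T)=\mathcal G_2\X(T).
\]
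The map $U\mapsto\E[U\X^\top]M^{-1}$ sends $\V$ to $\Gamma=(I;P;\Pi;\bar{\boldsymbol\Theta}_2)$, and it sends these four identities to \eqref{sys}. By the Cauchy--Schwarz inequality it sends $H_2\V\in\LG$ into $L^1$ and $H_3\V\in\LF$ into $L^2$. This proves (i).

\smallskip
(ii) Let $V$ be any solution of \eqref{ham}--\eqref{stat}. For the moment, \emph{define}
\[
V^0=(0;\eta;\kappa;v):=V-\Gamma X.
\]
Apply It\^o's formula to $\eta=Y-PX$. By \eqref{sys} the terms in $X$ cancel, both there and in \eqref{stat}. What remains is $d\eta=-f\,ds+\zeta\,dW$ and $\eta(T)=\boldsymbol g$, with
\begin{equation}\label{rem}
f=(H_1+PH_2)V^0+\boldsymbol\beta+P\boldsymbol b,\qquad \zeta=\kappa-P(H_3V^0+\boldsymbol\sigma),\qquad H_4V^0+\hat\rho=0.
\end{equation}
Solving the last two equations for $\kappa$ and $v$ gives \eqref{v}. To identify $f$, evaluate $\Gamma^\top(HV^0+h)$ in two ways. Expanding by block rows, with \eqref{rem} and $\Pi^\top=\mathcal C_\Gamma^\top P$, gives $f+\mathcal C_\Gamma^\top(\kappa-\zeta)$. The symmetry of $H$ and $H_4\Gamma=0$ give $\mathcal A_\Gamma^\top\eta+\mathcal C_\Gamma^\top\kappa+\Gamma^\top h$. Hence $(\eta,\zeta)$ solves \eqref{bsde}.

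The solution of \eqref{bsde} is unique, by Proposition \ref{lin} applied to the difference of two solutions. So \emph{every} solution of \eqref{ham}--\eqref{stat} has the form $V=\Gamma X+V^0$, with one and the same $V^0$. The last block of this identity is $u_2=\Theta X+v$, and inserting the identity in \eqref{ham} gives \eqref{sde}.

If the strategy is closed-loop optimal, taking differences gives $\V=\Gamma\X$. Then $\Phi=\E\X$ solves $\dot\Phi=\mathcal A_\Gamma\Phi$, $\Phi(0)=I$, so $M\ge\Phi\Phi^\top>0$. Therefore $\Gamma=\E[\V\X^\top]M^{-1}$, that is, $P=NM^{-1}$ and $\Theta=\bar{\boldsymbol\Theta}_2$. Finally $\bar v_2=u_2-\Theta X=v$.
\end{proof}

\begin{remark}
Expanding \eqref{bsde} and \eqref{sde} by means of \eqref{gain}, \eqref{v} and $\mathcal C_\Gamma=L^\top(\mathcal C+\mathcal B_1^\top P+\mathcal D_2\Theta)$ yields the long formulas in \cite[Theorem 4.2]{LS}. We have corrected three misprints: the lower left block of $\mathcal B_1$, the order of the entries of $\boldsymbol g$, and a missing factor $\Sigma^{-1}$ in the free term of the BSDE. Symmetry of $P$ is not stated in \cite{LS}. However, the equation there is invariant under transposition, so its solution is symmetric whenever it is unique.
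\end{remark}

\section{Examples}

Throughout this section $n=m_1=m_2=1$. The first example satisfies (H1)--(H3), and the leader has a closed-loop optimal strategy, but the Riccati equation has no solution on $[0,T]$.

\begin{example}\label{ex1}
Let $T=1+\pi/2$, and let $\lambda=1$ on $[0,1)$ and $\lambda=-1$ on $[1,T]$. Consider
\[
dx=u_1\,ds,\qquad J_1=\E\int_0^T(u_1^2+2xu_2)\,ds,\qquad J_2=\E\int_0^T(\lambda u_1^2+u_2^2)\,ds.
\]
Theorem \ref{fol} gives $P^1=0$, $\hat R=1$ and $u_1=-\eta^1$, where $\eta^1(s)=\E[\int_s^Tu_2\,d\tau\,|\,\mathcal F_s]$. By Jensen's inequality, and Wirtinger's inequality on an interval of length $\pi/2$,
\[
\E\int_1^T|\eta^1|^2ds\le\E\int_1^T\Big(\int_s^Tu_2\,d\tau\Big)^2ds\le\E\int_1^Tu_2^2\,ds.
\]
So $\hat J_2$ is a nonnegative quadratic form in $u_2$. It is therefore convex, and \eqref{stat} suffices for optimality.

The nonzero blocks of $H$ are $\mathcal F_1=\left(\begin{smallmatrix}0&-1\\-1&\lambda\end{smallmatrix}\right)$, $\mathcal F_2=(0\ \ 1)$, its transpose, and $\hat R_2=1$. System \eqref{ham}--\eqref{stat} forces $y=z=0$ and reduces to
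\[
u_2=-p,\qquad dx=-\eta^1ds,\qquad dp=\lambda\eta^1ds,\qquad d\eta^1=p\,ds+\zeta^1dW,\qquad\eta^1(T)=0.
\]
Let $\phi(s)=\cosh(s-1)$ on $[0,1]$ and $\phi(s)=\cos(s-1)$ on $[1,T]$. Then $\phi\in C^1$, $\ddot\phi=\lambda\phi$, $\phi(T)=0$ and $\dot\phi(0)\neq0$. For every $X_0$ the system is solved by
\[
\eta^1=p_0\,\phi/\dot\phi(0),\qquad p=p_0\,\dot\phi/\dot\phi(0),\qquad\zeta^1=0.
\]
This solution is unique. Indeed, $\dot\phi\eta^1-\phi p$ is a martingale that vanishes at $T$, which determines $\zeta^1$ and $\eta^1(0)$. Hence $\bar{\boldsymbol\Theta}_2=(0\ \ {-1})$, $\bar v_2=0$ is closed-loop optimal.

Here $L=I$ and $\Sigma=1$ for every $P$, and \eqref{ric} reads
\[
\dot P+P\mathcal F_1P-\diag(0,1)=0,\qquad P(T)=0.
\]
Its unique solution on $(1,T]$ is $P(s)=\diag(0,\tan(s-T))$, which is unbounded as $s\downarrow1$. In agreement with Theorem \ref{main}, the second row of $\X(1)$ vanishes, because $\dot\phi(1)=0$.
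\end{example}

The next example shows that optimality for $p_0=0$ alone does not determine the gain. In that case only the formula for the optimal control in Theorem \ref{main}(ii) survives.

\begin{example}\label{ex2}
Take $\lambda\equiv0$ in Example \ref{ex1}. Now $P(s)=\diag(0,s-T)$ solves the Riccati equation, and $\Theta=(0\ \ {-1})$. For $p_0=0$, however, the optimal control is $u_2=0$, with $p\equiv0$. So $\bar{\boldsymbol\Theta}_2=(0\ \ \theta)$, $\bar v_2=0$ is optimal at every $(x_0;0)$, for any $\theta\in L^2$.
\end{example}

The last example shows why integrability has to be part of the notion of solution, as it is for the follower in \eqref{fR}.

\begin{example}\label{ex3}
Let $dx=u_2\,ds$, $J_1=\E\int_0^Tu_1^2ds$ and $J_2=\E\int_0^T(T-s)^2u_2^2\,ds$. The zero strategy is closed-loop optimal. The differential equation \eqref{ric} is satisfied both by $P=0$ and by $P(s)=\diag(s-T,0)$. The second function gives the gain $((T-s)^{-1}\ \ 0)$, which is not in $L^2$.
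\end{example}

\section{Concluding remarks}

In the setting of Section 4, the representation of Li and Shi follows from the symmetry of one matrix $H$. The same symmetry, applied to two copies of the fundamental solution, produces the solution of the Riccati system whenever $\E[\X\X^\top]$ is nonsingular. For the follower this nonsingularity is automatic, since the closed-loop state solves a linear forward SDE. For the leader the forward equation involves $(Y,Z)$, and the flow can collapse.

Example \ref{ex1} uses an indefinite weight, which (H2) allows. We have not addressed which definiteness assumptions on the leader's cost prevent the collapse, nor sufficient conditions for the closed-loop solvability of the leader's problem.

\end{document}
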